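\documentclass[reprint,amsmath,amssymb,aps,onecolumn]{revtex4-1}

\newcommand{\rel}{{\rm rel}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\mmse}{\operatorname{mmse}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{At fixed learning rate, the basic linear response model\\ maximizes the peak of the time-lagged information}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Auconi, Giansanti and Klipp computed the peak information that a one-variable linear filter holds about a past value of an Ornstein-Uhlenbeck signal. We prove that their formula is an upper bound for every stationary bipartite Markov response with the same learning rate, under a regularity condition on the generator. The response may be nonlinear, non-Gaussian and of any dimension, and it attains the bound only if it contains the linear filter. For nonlinear signals with additive white noise, with feedback allowed, we obtain a sharp bound on the mean square error of recalling the past in terms of Fisher information and entropy production. It follows that the causal influence of an independently driven node on the rest of a linear network is below $0.64$ nats at any network size, if the node receives no feedback. If the response may contain an instantaneous relay, the same measure is unbounded.
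\end{abstract}

\maketitle

\textit{``It's a poor sort of memory that only works backwards.''}

Lewis Carroll \cite{carroll}

\section{Introduction}

An effect takes time to develop, so a response is usually better informed about the recent past of a signal than about its present. This excess is what makes the direction of an influence visible in a time series. We ask how large it can be.

Auconi, Giansanti and Klipp \cite{AGK} studied it in the Basic Linear Response Model (BLRM). There an Ornstein-Uhlenbeck (OU) signal $x$ with relaxation time $t_\rel$ drives the response $dy/dt=\alpha x-\beta y$. They found that the time-lagged mutual information $I(\tau)=I(x(0);y(\tau))$ has the peak value
\begin{equation}\label{Iopt}
I^{opt}(k)=-\frac12\ln\left[1-2\left(\frac{k+1}{2k}\right)^{\frac{k+1}{k-1}}\right],
\qquad k=\beta t_\rel .
\end{equation}
They defined the causal influence by subtracting a redundancy $R$,
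\begin{equation}\label{C}
C(\tau)=I(\tau)-R,\qquad
e^{-2R}=e^{-2I(0)}+e^{-2I_{tot}}-e^{-2I(0)-2I_{tot}},
\end{equation}
where $I_{tot}=I(y(\tau);(x(0),y(0)))$. As $k\to\infty$ the information diverges, but the peak of $C$ levels off near $0.55$ nats. They named this value the causation capacity of the model. Nonlinear dynamics, non-Gaussian dynamics and feedback were left open.

An exponential filter is a crude memory, and one might expect a cascade, a bank of resonators or a digital register to do much better. To compare them we need a parameter that plays the role of $\beta$. We use the learning rate $l$ \cite{BHS}, the rate at which the information in the present state of the response becomes outdated as the signal moves on. In the BLRM, $l=\beta$. Our main result is that every stationary bipartite Markov response to the OU signal, with the regularity stated in section II.A, obeys
\begin{equation}\label{main}
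I(x(0);y(\tau))\le I^{opt}(l\,t_\rel)\qquad\text{for all }\tau\ge0 .
\end{equation}
Equality forces the response to contain the BLRM. Thus Eq.~(\ref{Iopt}) solves an extremal problem over nonlinear systems of any size.

Our second result allows nonlinear forces and feedback on the signal. It bounds the accuracy of recall in terms of dissipation, and it shows that a finite causation capacity is shared by linear networks of all sizes. Our third result is an example showing that, for nonlinear responses, the equal-time information $I(0)$ cannot replace the learning rate.

The closest earlier results that we know are the following. At zero lag, the sharp bound $I(0)\le\frac12\ln(1+l\,t_\rel)$ is Stam's inequality \cite{Stam}. The learning rate is bounded by the entropy production \cite{Still,BHS,HE}; Refs.~\cite{HBS,MSD} refine this relation, and Ref.~\cite{Bo} bounds the information gained by adding a memory. Backward transfer entropy has also been related to irreversibility \cite{Ito,AGK2}. These results do not determine the largest possible peak of $I(\tau)$. Delayed information has been optimized for circuits of two binary variables, including at fixed dissipation \cite{MWMW,MMW}. Exponential kernels are known to suffice for the optimal \emph{prediction} of Markov signals by linear networks \cite{BMW}. Delayed estimation of an OU signal has been solved for the white Gaussian channel \cite{VWCS}. In Eq.~(\ref{main}), both the measurement and the memory are free.

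\section{Results}

\subsection{Nonlinear response models}

Let $Z(t)=(x(t),y(t))$, $t\in\mathbb R$, be a stationary Markov process whose paths are right-continuous with left limits. The signal $x$ is real. The response $y$ takes values in any Polish space and includes all internal variables. We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the scalar product and norm in $L^2$ of the stationary law, and $L$ for the generator in that space. Our assumptions are:

\begin{itemize}
\item[(A1)] The signal obeys $dx=F(x,y)\,dt+\sqrt2\,dW$, where $x,F\in L^2$ and $W$ is a Brownian motion in the filtration of $Z$.
\item[(A2)] The conditional density $p(x|y)$ is absolutely continuous in $x$, and its score $\rho=\partial_x\ln p(x|y)$ has finite Fisher information $J=\|\rho\|^2$.
\item[(A3)] The system is bipartite: $L$ has a core of functions $f$ that are $C^1$ in $x$, with $\partial_xf\in L^2$ and $xf$ in the domain of $L$, such that
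\begin{equation}\label{bip}
L(xf)=xLf+Ff+2\,\partial_xf .
\end{equation}
\end{itemize}

The noise amplitude in (A1) is a choice of units. Equation (\ref{bip}) holds when $L=\partial_x^2+F\partial_x+L_y$, where $L_y$ moves only $y$, with coefficients that may depend on $x$. In physical terms, the response reads the value of the signal and does not share its noise.

The existence of the core is our regularity condition. Any dense subspace of the domain that the semigroup preserves is a core \cite{EK}. For stable linear networks one can take the polynomials. Smooth functions with polynomially bounded derivatives serve if the stationary law has all moments, $F$ is smooth with bounded derivatives, and either of the following holds:
\begin{itemize}
\item $y$ solves a finite-dimensional Langevin equation with such coefficients, and its noise is independent of $W$ or absent;
\item $y$ jumps among finitely many states, with smooth rates that are bounded together with their derivatives.
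\end{itemize}
We use (A3) only to obtain the usual time-reversal formula, Lemma~\ref{rev} below.

\subsection{Extremality of the Basic Linear Response Model}

For the OU signal we choose units in which $t_\rel=1$ and $\E x^2=1$, so that $F=-x$. The learning rate is
\begin{equation}\label{learn}
l=-\frac{d}{dt}I(x(t);y(0))\Big|_{t=0^+}=J-1 .
\end{equation}
The second equality is de Bruijn's identity, and the reader may take it as the definition. For $k>0$ let
\begin{equation}\label{Ik}
\varphi(t)=e^{-t}+2\int_0^te^{-k(t-r)-r}dr,\qquad
I_k(t)=-\frac12\ln\left(1-\frac{k\,\varphi(t)^2}{1+k}\right),\qquad
\tau_k=\frac{1}{k-1}\ln\frac{2k}{k+1},
\end{equation}
with all formulas extended by continuity to $k=1$. The BLRM with rate $k$ is, up to a constant factor,
\begin{equation}\label{filter}
y_k(t)=k\int_0^\infty e^{-kr}x(t-r)\,dr .
\end{equation}
It has $\E y_k^2=k/(1+k)$ and $\E[x(0)y_k(t)]=k\varphi(t)/(1+k)$. Hence its learning rate is $k$ and its lagged information is $I_k$. The maximum is $I_k(\tau_k)=I^{opt}(k)$.

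\begin{theorem}\label{T1}
Assume (A1)--(A3) with $F=-x$, and let $l\le k$ with $k>0$. Then
\begin{align}
I(\tau)&\le I_k(\tau) &&\text{for }0\le\tau\le\tau_k,\label{curve}\\
I(\tau)&\le I^{opt}(k) &&\text{for all }\tau\ge0.\label{peak}
\end{align}
The BLRM attains (\ref{curve}) throughout its range and (\ref{peak}) at $\tau_k$. Conversely, equality in (\ref{peak}) implies $\tau=\tau_k$, $l=k$, and $\E[x(t)|y(t)]=y_k(t)$ almost surely for each $t$.
\end{theorem}

The proof is in Appendices A and B. Read backwards in time, the signal carries its own Brownian noise, and this noise erases the memory of $x(0)$ at a rate that we bound from below. A differential inequality then shows that, up to time $\tau_k$, the pair $(x,y)$ forgets at least as fast as in the BLRM. The sharp Young inequality transfers the comparison from the pair to $y$ alone. Its coefficients are positive throughout the rising part of the BLRM curve, which is where we need it.

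By data processing, the theorem also bounds the information in any readout of $y$. It has a thermodynamic form as well. Let $\sigma$ be the entropy production rate in units of $k_B$. Whenever the second-law inequality $l\le\sigma$ of Refs.~\cite{BHS,HE} applies, we may take $k=\sigma t_\rel$ and obtain
\begin{equation}\label{thermo}
I(\tau)\le I^{opt}(\sigma t_\rel)\le\frac12\ln\frac{1+\sigma t_\rel}{2\ln2-1}.
\end{equation}
The last step is Corollary~\ref{cor} below, applied to the BLRM. The bound depends neither on the lag nor on the size of the memory.

\subsection{General forces and networks with feedback}

We now let $F(x,y)$ be arbitrary. The local mean velocity of $x$ is $F-\rho$, and its mean square is the part of the entropy production due to the motion of $x$ \cite{HE,MSD}. Define
\begin{equation}\label{mu}
\sigma_x=\|F-\rho\|^2,\qquad \mu=\sqrt{\sigma_x/J},\qquad
\Psi(\mu)=2\int_0^1\frac{z^2\,dz}{z+\mu}=1-2\mu+2\mu^2\ln\Big(1+\frac1\mu\Big).
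\end{equation}
The signal needs a time of order $1/J$ to diffuse across the resolution of the response, and $\mu^2$ is the entropy it produces in that time. The function $\Psi$ is continuous and strictly decreasing, with $\Psi(0)=1$, $\Psi(1)=2\ln2-1$, and $\Psi(\mu)\sim2/(3\mu)$ for large $\mu$. We write $\mmse(U|V)=\E(U-\E[U|V])^2$, and $h$ for differential entropy.

\begin{theorem}\label{T2}
Under (A1)--(A3), for all $\tau\ge0$,
\begin{align}
\mmse(x(0)|y(\tau))&\ge\frac{\Psi(\mu)}{J},\label{mm}\\
h(x(0)|y(\tau))&\ge\frac12\ln\frac{2\pi e}{J}-\ln(1+\mu).\label{ent}
\end{align}
If $F$ depends only on $x$, then $\mu<1$. The bound (\ref{mm}) is sharp: for each $\mu_0>0$ there are a lag $\tau$ and a sequence of two-variable linear systems with $\mu\to\mu_0$ and $J\mmse(x(0)|y(\tau))\to\Psi(\mu_0)$.
\end{theorem}

The proof is in Appendix C. We apply the theorem to the causal influence (\ref{C}).

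\begin{corollary}\label{cor}
Consider a stable linear Langevin network of any finite size, with nondegenerate stationary covariance. Let $x$ be a node whose white noise is nonzero and independent of the other noises, and let $y$ be the vector of all other nodes. Then for all $\tau\ge0$,
\begin{equation}\label{cap}
I(\tau)-I(0)\le\frac12\ln\frac1{\Psi(\mu)},\qquad
C(\tau)\le\frac12\ln\Big(1+\frac1{\Psi(\mu)}\Big).
\end{equation}
If no other node acts on $x$, then, whatever loops exist inside $y$,
\begin{equation}\label{cap0}
I(\tau)-I(0)<\frac12\ln\frac{1}{2\ln2-1}\approx0.476,\qquad
C(\tau)<\frac12\ln\frac{2\ln2}{2\ln2-1}\approx0.639 .
\end{equation}
Both bounds on $I(\tau)-I(0)$ are best possible.
\end{corollary}

\noindent\textit{Proof.} The process is Gaussian, so $\mmse(x(0)|y(0))=1/J$. The gain $\Gamma=I(\tau)-I(0)$ therefore equals $-\frac12\ln[J\mmse(x(0)|y(\tau))]$, and Theorem~\ref{T2} bounds it. Since $I(\tau)\le I_{tot}\le\infty$, Eq.~(\ref{C}) gives
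\begin{equation}\label{sand}
\Gamma\le C(\tau)\le\tfrac12\ln(1+e^{2\Gamma}).
\end{equation}
This proves the bounds on $C$. Sharpness in (\ref{cap}) is that of Theorem~\ref{T2}. Sharpness in (\ref{cap0}) follows from the BLRM, because $(1+k)e^{-2I^{opt}(k)}\to2\ln2-1$ as $k\to\infty$. \hfill$\square$

\medskip
Without feedback onto the signal, adding nodes can therefore raise the capacity found in Ref.~\cite{AGK} by less than $0.1$ nats. With feedback, (\ref{cap}) and (\ref{sand}) show that the supremum of $C$ over networks with $\mu\le\mu_0$ is $\frac12\ln(3\mu_0/2)+o(1)$ as $\mu_0\to\infty$. A large causal influence is then possible, but $\sigma_x/J$ must grow at least like $e^{4C}$.

\subsection{Nonlinear responses with unbounded causal influence}

For a linear response to the OU signal, $I(0)=\frac12\ln(1+l)$, so fixing the learning rate is the same as fixing $I(0)$. For nonlinear responses the two constraints are very different.

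\begin{proposition}\label{P}
For every $M$ there is a stationary Markov response to the OU signal, built from a finite linear network and a three-state relay that switches instantaneously, such that $I(0)<2$ nats and $I(\tau)>M$ for some $\tau$.
\end{proposition}

The construction is in Appendix D. We do not claim (A2) or (A3) for it. The response stores its record of the past relative to the present value of the signal, and the relay keeps the record aligned while revealing at most $\ln3$ nats. By (\ref{sand}), $C$ is unbounded on this class.

\section{Discussion}

The BLRM was chosen in Ref.~\cite{AGK} because it can be solved and easily interpreted. Theorem~\ref{T1} shows that it is also optimal: among the responses of section II.A with a given learning rate, none has a higher peak of lagged information about the OU signal. The saturation of the causal influence has a different status. It extends to the linear networks of Corollary~\ref{cor}, where feedback can overcome it at a thermodynamic price, and it fails once a relay is allowed. This suggests that a nonlinear measure of causal influence should compare the lagged information with $\frac12\ln(1+l\,t_\rel)$, which reduces to $I(0)$ in the linear case. We have not constructed a full information decomposition on this basis.

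Several questions remain. At a prescribed lag beyond $\tau_k$, we have the bound (\ref{peak}) but not the optimal response. For linear networks without feedback onto $x$, the supremum of $C$ lies between the numerical value $0.55$ of Ref.~\cite{AGK} and $0.639$, and we do not know its exact value. Our corollary treats the other nodes as a single response, so it does not cover the variant of $C$ in Ref.~\cite{AGK} that conditions on parent nodes. We do not claim that (\ref{thermo}) or (\ref{ent}) is tight. Finally, all the proofs use the white noise of the signal, and smooth or jumping signals would need other arguments.

\section*{Appendix A: TIME REVERSAL AND THE RATE OF FORGETTING}

Throughout Appendices A--C we assume (A1)--(A3). If $f$ is $C^1$ in $x$ and $f,\partial_xf\in L^2$, then for almost every $y$ the function $f\,p(\cdot|y)$ and its derivative are integrable. Integration by parts gives
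\begin{equation}\label{ibp}
\ip{\rho}{f}=-\E\,\partial_xf,\qquad \E[\rho|y]=0,\qquad \ip{\rho}{x}=-1 .
\end{equation}
Let $\mathcal G_t$ be the $\sigma$-field generated by $Z(r)$, $r\ge t$. Let $T_t$ be the adjoint of the Markov semigroup, so that its generator is $L^*$. By the Markov property, $\E[f(Z(0))|\mathcal G_t]=(T_tf)(Z(t))$ for $t\ge0$. The first lemma is the classical time-reversal formula \cite{Nelson,HP}, which we prove in our setting.

\begin{lemma}\label{rev}
Let $\tilde F=2\rho-F$. Then $T_tx=x+\int_0^tT_r\tilde F\,dr$. For fixed $t$, the process $B$ defined by
\begin{equation}\label{back}
x(t-r)=x(t)+\int_0^r\tilde F(Z(t-r'))\,dr'+\sqrt2\,B_r,\qquad r\ge0,
\end{equation}
is a Brownian motion in the filtration $(\mathcal G_{t-r})_{r\ge0}$.
\end{lemma}

\noindent\textit{Proof.} For $f$ in the core, stationarity gives $\E L(xf)=0$. By (\ref{bip}) and (\ref{ibp}), this reads $\ip{x}{Lf}=\ip{\tilde F}{f}$. The identity extends from the core to the whole domain. Hence $L^*x=\tilde F$, which is the first claim. It follows that $B$ is a continuous martingale. Reversing time leaves the quadratic variation of $x$ unchanged, so L\'evy's characterization gives the second claim. \hfill$\square$

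\medskip
We follow the memory of $x(0)$ in the full state through the quantities
\begin{equation}
u_t=T_tx,\qquad b(t)=\mmse(x(0)|Z(t)),\qquad s(t)=-\ip{\rho}{u_t},\qquad H(t)=h(x(0)|Z(t)).
\end{equation}
Here $u_t$ is the best estimate of $x(0)$, and $s$ is its mean sensitivity to the present signal. By Lemma~\ref{rev}, $u_t$ is $C^1$ as a curve in $L^2$. Hence $s$ and $b=\|x\|^2-\|u_t\|^2$ are $C^1$. By (A1),
\begin{equation}\label{K}
K(t):=\E[x(0)x(t)]=\ip{u_t}{x},\qquad K'(t)=\ip{u_t}{F}.
\end{equation}
Since $H(t)=h(x(0)|\mathcal G_t)$, the function $H$ is nondecreasing.

\begin{lemma}\label{forget}
For $t\ge0$,
\begin{equation}\label{bs}
b'(t)\ge2s(t)^2,\qquad \mmse(x(0)|y(t))\ge b(t)+\frac{s(t)^2}{J}.
\end{equation}
If $0<t_1<t_2$ and $H(t_1)>-\infty$, then
\begin{equation}\label{Hs}
H(t_2)-H(t_1)\ge\int_{t_1}^{t_2}\frac{s(t)^2}{b(t)}\,dt .
\end{equation}
\end{lemma}

\noindent\textit{Proof.} For $\delta>0$ put $\zeta=x(t)-x(t+\delta)-\int_t^{t+\delta}\tilde F(Z(r))\,dr$. By Lemma~\ref{rev}, $\zeta$ is a centered Gaussian of variance $2\delta$. It is measurable in $\mathcal G_t$ and independent of $\mathcal G_{t+\delta}$. By (\ref{K}),
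\[
\E[x(0)\zeta]=-\int_t^{t+\delta}\ip{u_r}{F+\tilde F}\,dr=2S,\qquad S:=\int_t^{t+\delta}s(r)\,dr .
\]
Let $M_t=\E[x(0)|\mathcal G_t]$. Both $M_t-M_{t+\delta}$ and $x(0)-M_{t+\delta}$ have covariance $2S$ with $\zeta$. The Cauchy-Schwarz inequality gives
\[
b(t+\delta)-b(t)=\E(M_t-M_{t+\delta})^2\ge 2S^2/\delta,
\]
and so $b'\ge2s^2$.

Next, $\mmse(x(0)|y(t))=b(t)+\|u_t-\E[u_t|y]\|^2$. Since $\E[\rho|y]=0$, the function $u_t-\E[u_t|y]$ has scalar product $-s(t)$ with $\rho$. This proves the second inequality in (\ref{bs}).

For (\ref{Hs}), note that $H$ is finite and $b>0$ on $[t_1,t_2]$. A variable with correlation $c$ to a Gaussian carries at least $-\frac12\ln(1-c^2)\ge c^2/2$ nats about it. Using the independence of $\zeta$ and $\mathcal G_{t+\delta}$, we get
\begin{align*}
H(t+\delta)-H(t)&=I(x(0);\mathcal G_t|\mathcal G_{t+\delta})
\ge I(x(0);\zeta|\mathcal G_{t+\delta})=I(\zeta;(x(0),\mathcal G_{t+\delta}))\\
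&\ge I(\zeta;x(0)-M_{t+\delta})\ge\frac{S^2}{\delta\,b(t+\delta)} .
\end{align*}
Sum over a partition of $[t_1,t_2]$ and let its mesh tend to zero. \hfill$\square$

\section*{Appendix B: NO RESPONSE EXCEEDS THE PEAK OF THE LINEAR MODEL}

We prove Theorem~\ref{T1}. Write $h_G(v)=\frac12\ln(2\pi e\,v)$. We use three published inequalities.

\begin{itemize}
\item[(i)] Stam's inequality \cite{Stam}: a density on $\mathbb R$ with Fisher information $j$ has entropy at least $h_G(1/j)$. By Jensen's inequality, $h(x|y)\ge h_G(1/J)$.
\item[(ii)] The entropy bound for a drifted Brownian motion \cite[Proposition 1]{Lehec}, which goes back to F\"ollmer: if $B$ is a Brownian motion and $\theta$ is progressively measurable in the same filtration, then the law of $B+\int_0^\cdot\theta\,dr$ on $[0,t]$ has relative entropy at most $\frac12\E\int_0^t\theta^2dr$ with respect to Wiener measure.
\item[(iii)] The entropy form of the sharp Young (geometric Brascamp-Lieb) inequality \cite[Proposition 3.3]{CCE}. Let $n_i\in\mathbb R^2$ be unit vectors and let $c_i\ge0$ satisfy $\sum_ic_i(n_i\cdot z)^2=|z|^2$ for all $z$. Then $c_i\le1$, $\sum_ic_i=2$, and $h(X)\le\sum_ic_i\,h(n_i\cdot X)$ for every random vector $X$ with finite entropy and finite second moment.
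\end{itemize}

Define the comparison functions
\begin{equation}
q_*=k(\varphi-e^{-t}),\qquad s_*=e^{-t}-q_*,\qquad b_*=1-e^{-2t}-q_*^2/k,\qquad
a=\frac1{1+k},\qquad v=1-(1-a)\varphi^2 .
\end{equation}
Thus $I_k=-\frac12\ln v$. Direct calculation gives
\begin{equation}\label{ids}
q_*'=k(2e^{-t}-q_*),\qquad b_*'=2s_*^2,\qquad \varphi'=s_*,\qquad
v=b_*+as_*^2,\qquad as_*=e^{-t}-(1-a)\varphi .
\end{equation}
For $t>0$ we have $b_*>0$ and
\begin{equation}\label{sinh}
0<q_*\le2kt<2k\sinh t .
\end{equation}
Moreover $e^ts_*=1-2k\int_0^te^{-(k-1)r}dr$ is strictly decreasing and vanishes at $\tau_k$. In particular, $I_k$ is strictly increasing on $[0,\tau_k]$.

\medskip
\textit{Step 1: comparison of the estimates.} Let $\eta=\rho+x$. By (\ref{ibp}), $\ip{\eta}{x}=0$ and $\|\eta\|^2=l\le k$. Also $\tilde F=-x+2\eta$. Let $w_t=u_t-e^{-t}x$ and $q=\sqrt k\,\|w_t\|$. Since $K(t)=e^{-t}$, the function $w_t$ is orthogonal to $x$. Therefore
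\begin{equation}\label{bq}
b=1-e^{-2t}-q^2/k,\qquad s=e^{-t}-\ip{\eta}{w_t}\ge e^{-t}-q .
\end{equation}
Where $0<q\le e^{-t}$, Lemma~\ref{forget} gives $b'\ge2(e^{-t}-q)^2$, which is equivalent to
\[
q'\le k(2e^{-t}-q).
\]
Let $t_0\le\infty$ be the first time at which $q=e^{-t}$. Before $t_0$, the difference $q-q_*$ decreases wherever it is positive, and it starts at zero. Hence $q\le q_*$ up to $t_0$. Since $q_*<e^{-t}$ before $\tau_k$, we have $t_0\ge\tau_k$. Thus
\begin{equation}\label{qq}
q\le q_*\quad\text{on }[0,\tau_k].
\end{equation}

\textit{Step 2: comparison of the entropies.} For $0<t<\tau_k$ and $0\le z\le q_*(t)$, put
\[
\Phi_t(z)=\frac{(e^{-t}-z)^2}{1-e^{-2t}-z^2/k},\qquad\text{so that}\qquad
\partial_z\ln\Phi_t=\frac{2e^{-t}(z-2k\sinh t)}{k(e^{-t}-z)(1-e^{-2t}-z^2/k)} .
\]
By (\ref{sinh}), $\Phi_t$ is strictly decreasing. Equations (\ref{bq}) and (\ref{qq}) then give
\begin{equation}\label{rate}
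\frac{s^2}{b}\ge\Phi_t(q)\ge\Phi_t(q_*)=\frac{s_*^2}{b_*}=\frac{d}{dt}h_G(b_*).
\end{equation}

We also need an initial condition. By (\ref{back}), $X_r=x(t-r)$ solves
\[
dX=-X\,dr+\sqrt2\,(dB+\sqrt2\,\eta\,dr),
\]
and $B$ is independent of $Z(t)$. If the bracket were a Brownian increment, $X_t$ would have the law $\mathcal N(e^{-t}x(t),1-e^{-2t})$ given $Z(t)$. This is the actual law of $x(0)$ given $x(t)$ alone. Apply (ii) conditionally on $Z(t)$, use data processing, and average. We obtain $I(x(0);y(t)|x(t))\le kt$, a bound on the backward transfer entropy of the kind studied in Refs.~\cite{Ito,AGK2}. Hence
\[
H(t)\ge h_G(1-e^{-2t})-kt\ge h_G(b_*(t))-kt .
\]
By (\ref{Hs}) and (\ref{rate}), the difference $D(t)=H(t)-h_G(b_*(t))$ is nondecreasing on $(0,\tau_k]$. Its limit at zero is nonnegative, so
\begin{equation}\label{D}
D(t)\ge0\quad\text{on }(0,\tau_k].
\end{equation}

\textit{Step 3: lags $\tau\ge\tau_k$.} Since $s_*(\tau_k)=0$, we have $b_*(\tau_k)=v(\tau_k)$. Therefore
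\begin{equation}\label{late}
I(\tau)\le h_G(1)-H(\tau)\le h_G(1)-H(\tau_k)\le-\tfrac12\ln b_*(\tau_k)=I^{opt}(k).
\end{equation}

\textit{Step 4: lags $\tau<\tau_k$.} The case $\tau=0$ is (i). For $0<\tau<\tau_k$, evaluate all comparison functions at $\tau$ and put
\[
U=x(\tau),\qquad V=x(0),\qquad \Delta=V-\varphi U,\qquad Y=y(\tau).
\]
Consider the reference Gaussian density proportional to $e^{-Q/2}$, where $Q=U^2/a+(V-s_*U)^2/b_*$. Under it, $U$ and $V$ have variances $a$ and $v$ and covariance $as_*$. By (\ref{ids}), the true covariance matrix of $(U,V)$ exceeds the reference one by $(1-a)(1,\varphi)^{T}(1,\varphi)$. Hence $\Delta$ has the same variance $d$ under both laws.

Comparing coefficients, and using $v-a\varphi s_*=1-\varphi e^{-\tau}$, we find
\begin{equation}\label{Q}
Q=\frac{\varphi-s_*}{\varphi\,b_*}\,V^2+\frac{1-\varphi e^{-\tau}}{a\,b_*}\,U^2+\frac{s_*}{\varphi\,b_*}\,\Delta^2
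=:c_1\frac{V^2}{v}+c_2\frac{U^2}{a}+c_3\frac{\Delta^2}{d}.
\end{equation}
All three coefficients are positive. For $c_1$ this follows from $q_*>0$, for $c_2$ from $q_*<2k\sinh\tau$, and for $c_3$ from $\tau<\tau_k$.

In the coordinates $X=(U/\sqrt a,\,(V-s_*U)/\sqrt{b_*})$ we have $Q=|X|^2$. The three forms $V/\sqrt v$, $U/\sqrt a$ and $\Delta/\sqrt d$ are projections of $X$ on unit vectors, so (\ref{Q}) is the hypothesis of (iii). Define
\[
D_V=h(V|Y)-h_G(v),\qquad D_U=h(U|Y)-h_G(a),\qquad D_\Delta=h(\Delta|Y)-h_G(d).
\]
By (i), $D_U\ge0$. Since $\Delta$ has variance $d$, we have $D_\Delta\le0$. The entropy $h(U,V|Y)=h(U|Y)+H(\tau)$ is finite. Apply (iii) conditionally on $Y$, average, and subtract $\ln(2\pi e)$ from both sides. This gives
\[
D_U+D(\tau)\le c_1D_V+c_2D_U+c_3D_\Delta .
\]
As $c_2\le1$ and $D(\tau)\ge0$, it follows that $D_V\ge0$. This is (\ref{curve}). Together with (\ref{late}) and the monotonicity of $I_k$, it proves (\ref{peak}).

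\medskip
\textit{Step 5: the case of equality.} Suppose $I(\tau)=I^{opt}(k)$. Then $\tau\ge\tau_k$, and every step in (\ref{late}) is an equality. So $D$ vanishes on $(0,\tau_k]$. By (\ref{Hs}) and continuity, (\ref{rate}) is then an equality on $(0,\tau_k)$. Hence $q=q_*$ and $\ip{\eta}{w_t}=\sqrt k\,\|w_t\|>0$ there. Equality in the Cauchy-Schwarz inequality gives $l=k$ and $w_t=q_*\eta/k$.

Lemma~\ref{rev} gives $w_t'+w_t=2T_t\eta$, while $q_*'+q_*=2ke^{-kt}$. Thus $T_t\eta=e^{-kt}\eta$ for $t<\tau_k$, and for all $t$ by the semigroup property. Consequently $w_t=q_*\eta/k$ and $s=s_*$ for all $t$. Since $s_*\ne0$ after $\tau_k$, Eq.~(\ref{Hs}) shows that $H$ increases strictly there. This forces $\tau=\tau_k$.

Equality in the first step of (\ref{late}) means that $x(0)$ and $x(\tau)$ are independent given $y(\tau)$. So $u_{\tau_k}=e^{-\tau_k}(x+\eta/k)$ is a function of $y$ alone. The same is true of
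\[
m=\frac{kx+\eta}{1+k}=x+\frac{\rho}{1+k},
\]
and (\ref{ibp}) identifies $m$ as $\E[x|y]$. Finally, $\|m\|^2=\E y_k^2=k/(1+k)$ and $\ip{m}{u_r}=k\varphi(r)/(1+k)$. Since $k\int_0^\infty e^{-kr}\varphi(r)\,dr=1$, we also have $\E[m(y(t))\,y_k(t)]=k/(1+k)$. Hence $\E(m(y(t))-y_k(t))^2=0$. \hfill$\square$

\section*{Appendix C: DISSIPATION LIMITS RECALL IN THE PRESENCE OF FEEDBACK}

We prove Theorem~\ref{T2}. The rescaling $x\to\sqrt J\,x$, $t\to Jt$ preserves (A1)--(A3) and $\mu$. For the two inequalities we may therefore assume $J=1$. Then $\|\tilde F\|=\|\rho-(F-\rho)\|\le\lambda$, where $\lambda=1+\mu$.

\medskip
\textit{The mean square error.} Put $f_t=u_t-x$, $n=\|f_t\|$ and $g=\ip{\rho}{f_t}=1-s$. Then $|g|\le n$, and $n$ is Lipschitz with $n(0)=0$. Computing $K'(0)$ from (\ref{K}) and from Lemma~\ref{rev} gives $\ip{x}{F}=\ip{x}{\tilde F}$. Their sum is $2\ip{x}{\rho}$, so both equal $-1$. Since $b+n^2=\E(x(0)-x(t))^2=2\|x\|^2-2K$, we have
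\[
(b+n^2)'=2-2\ip{f_t}{F}=2-4g+2\ip{f_t}{\tilde F}\le2-4g+2\lambda n .
\]
Subtracting $b'\ge2(1-g)^2$ gives $nn'\le\lambda n-g^2$ wherever $n>0$.

For $0<n<1$, the function $g\mapsto(1-g)^2/(\lambda n-g^2)$ is nonincreasing on $[-n,n]$, because its derivative has the sign of $g-\lambda n$. Hence
\[
b'\ge2(1-g)^2\ge\frac{2(1-n)^2}{\lambda-n}\,\frac{\lambda n-g^2}{n}\ge\Lambda'(n)\,n',\qquad
\Lambda(n):=2\int_0^n\frac{(1-r)^2}{\lambda-r}\,dr .
\]
Also $n'=0$ almost everywhere on the set $\{n=0\}$. Thus $b\ge\Lambda(n)$ until $n$ first reaches $1$. During this period, (\ref{bs}) gives
\[
\mmse(x(0)|y(t))\ge\Lambda(n)+(1-n)^2\ge\Lambda(1)=\Psi(\mu).
\]
The middle expression is nonincreasing in $n$ because $\lambda\ge1$. If $n$ reaches $1$, then $b\ge\Lambda(1)$ at that time and at all later times, since $b$ is nondecreasing. This proves (\ref{mm}).

\medskip
\textit{The entropy.} Let $Y=y(\tau)$ and $X_r=x(\tau-r)+\sqrt\epsilon\,N$, where $N$ is an independent standard Gaussian. Let $p_r$ be the density of $X_r$ given $Y$, and let $\psi_r$ be its score. By Lemma~\ref{rev}, $p_r$ solves the continuity equation with velocity $\E[\tilde F(Z(\tau-r))|X_r,Y]-\psi_r$. Its Fisher information is at most $1/\epsilon$.

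We use the chain rule for entropy \cite[Secs.~10.1.2 and 10.4]{AGS}. It says that if second moments are finite, and velocity and score are square integrable against $p_r\,dr$, then the entropy is absolutely continuous. Its derivative is minus the mean product of velocity and score. Apply this for almost every $Y$ and average. With $j_r=\E\psi_r^2$,
\[
\frac{d}{dr}h(X_r|Y)=j_r-\E[\psi_r\tilde F(Z(\tau-r))]\ge j_r-\lambda\sqrt{j_r}.
\]
Whenever $h(X_r|Y)<h_G(\lambda^{-2})$, Stam's inequality gives $j_r>\lambda^2$, so the entropy is increasing. It starts at $h(X_0|Y)\ge h_G(1)\ge h_G(\lambda^{-2})$, and therefore never falls below $h_G(\lambda^{-2})$. As $\epsilon\downarrow0$, $h(X_\tau|Y)$ decreases to $h(x(0)|Y)$, by upper semicontinuity of entropy and monotone convergence. This proves (\ref{ent}).

\medskip
\textit{Signals without feedback.} Let $F=F(x)$, and let $\chi(x)$ be smooth with compact support. It\^o's formula for a primitive of $\chi$, together with stationarity, gives $\E[\chi'+F\chi]=0$. By (\ref{ibp}), $\ip{F-\rho}{\chi}=0$, so $F=\E[\rho|x]$. Hence $\sigma_x=J-\|F\|^2$. Since $\ip{x}{F}=-1$, we have $F\ne0$, and so $\mu<1$.

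\medskip
\textit{Sharpness.} For $\epsilon>0$ consider the stable linear system
\begin{equation}
dx=[(\mu_0-1)(x-y)-\epsilon y]\,dt+\sqrt2\,dW,\qquad dy=[\mu_0(x-y)-\epsilon y]\,dt .
\end{equation}
The difference $z=x-y$ is an OU process with unit rate and unit variance. The other stationary moments are $\E[zy]=\mu_0/(1+\epsilon)$ and $\E y^2=\mu_0^2/(\epsilon(1+\epsilon))$. They give $J=1+\epsilon$ and $\rho=-(1+\epsilon)(z-\epsilon y/\mu_0)$.

As $\epsilon\to0$ we have $\|\epsilon y\|\to0$. So $\|F-\rho-\mu_0z\|\to0$, and $\mu\to\mu_0$. Moreover $x(0)-y(\tau)=z(0)-\mu_0\int_0^\tau z\,dt+\epsilon\int_0^\tau y\,dt$, whence
\[
\E(x(0)-y(\tau))^2\to1-2\mu_0(1-e^{-\tau})+2\mu_0^2(\tau-1+e^{-\tau}).
\]
At $\tau=\ln(1+1/\mu_0)$ the limit equals $\Psi(\mu_0)$. Together with (\ref{mm}), this proves sharpness. \hfill$\square$

\section*{Appendix D: A THREE-STATE RELAY HIDES THE PRESENT SIGNAL}

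We prove Proposition~\ref{P}. Fix $\tau>M+1$. Let $G\in\mathbb R^N$ be the stationary solution of
\[
dG_i=(x-iG_i)\,dt+\kappa\,dW_i,\qquad i=1,\dots,N,
\]
with independent noises. For $\kappa=0$, the variables $G_i(\tau)$, $i\ge1$, span a dense subspace of the closed linear span of $\{x(\tau-r):r\ge0\}$. Indeed, suppose that $V$ in this span is orthogonal to all of them. The bounded continuous function $r\mapsto\E[Vx(\tau-r)]$ then has a Laplace transform that vanishes at every positive integer. So the function is zero, and $V=0$. We can therefore choose $N$, and then $\kappa>0$, so that $\mmse(x(0)|G(\tau))\le e^{-2\tau}$.

Let $g=\E[Gx]$ and $\hat G=G-gx$. The vector $\hat G(t)$ is independent of $x(t)$ and has a nondegenerate Gaussian density $\gamma$. By orthogonality,
\begin{equation}\label{hat}
\mmse(x(0)|\hat G(\tau))=\mmse(x(0)|G(\tau),x(\tau))+e^{-2\tau}\le2e^{-2\tau}.
\end{equation}

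Let $\xi(t)$ be the last point of the lattice $\epsilon\mathbb Z$ visited by the signal, and let $j=\xi/\epsilon\bmod3$. The variable $j$ is the relay: whenever the signal is at a lattice point, $j$ takes the residue of that point. Since $|x-\xi|<\epsilon$, the point $\xi$ is a function of $(x,j)$. Define the response by
\[
y=(\Theta,j),\qquad \Theta=G-g\xi=\hat G+g(x-\xi).
\]
Between switches, $\Theta$ follows the equation for $G$ with $G=\Theta+g\,\xi(x,j)$. At a switch it jumps by $\mp\epsilon g$, with the sign determined by the change of $j$. The response thus uses only its own state, the present signal and independent noise. The pair $(x,y)$ is stationary and Markov, because it is in one-to-one correspondence with $(x,\xi,G)$.

Since $\hat G$ is independent of $x$, the conditional density of $(\Theta,j)$ given $x$ is at most $\gamma(\Theta-g(x-\xi(x,j)))$. Comparing with the fixed density $\gamma(\Theta)/3$ gives
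\[
I(0)\le\ln3+\E\ln\frac{\gamma(\hat G)}{\gamma(\Theta)} .
\]
The right side tends to $\ln3<2$ as $\epsilon\to0$, because $|\Theta-\hat G|\le\epsilon|g|$. On the other hand, apply the optimal linear estimator in (\ref{hat}) to $\Theta(\tau)$. Its mean square error is at most $2e^{-2\tau}+o(1)$. Hence $I(\tau)\ge\tau-\frac12\ln2-o(1)$, which exceeds $M$ for small $\epsilon$. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{carroll} L. Carroll, \textit{Through the Looking-Glass} (Macmillan, 1871), Chap.~V.
\bibitem{AGK} A. Auconi, A. Giansanti and E. Klipp, Causal influence in linear response models, arXiv:1611.03073.
\bibitem{BHS} A. C. Barato, D. Hartich and U. Seifert, Efficiency of cellular information processing, New J. Phys. \textbf{16}, 103024 (2014).
\bibitem{Stam} A. J. Stam, Some inequalities satisfied by the quantities of information of Fisher and Shannon, Inform. Control \textbf{2}, 101 (1959).
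\bibitem{Still} S. Still, D. A. Sivak, A. J. Bell and G. E. Crooks, Thermodynamics of prediction, Phys. Rev. Lett. \textbf{109}, 120604 (2012).
\bibitem{HE} J. M. Horowitz and M. Esposito, Thermodynamics with continuous information flow, Phys. Rev. X \textbf{4}, 031015 (2014).
\bibitem{HBS} D. Hartich, A. C. Barato and U. Seifert, Sensory capacity: an information theoretical measure of the performance of a sensor, arXiv:1509.02111.
\bibitem{MSD} K. Matsumoto, S.-i. Sasa and A. Dechant, Learning rate matrix and information-thermodynamic trade-off relation, arXiv:2504.09981.
\bibitem{Bo} S. Bo, M. Del Giudice and A. Celani, Thermodynamic limits to information harvesting by sensory systems, arXiv:1408.5128.
\bibitem{Ito} S. Ito, Backward transfer entropy, Sci. Rep. \textbf{6}, 36831 (2016).
\bibitem{AGK2} A. Auconi, A. Giansanti and E. Klipp, Information thermodynamics for time series of signal-response models, Entropy \textbf{21}, 177 (2019).
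\bibitem{MWMW} F. Mancini, C. H. Wiggins, M. Marsili and A. M. Walczak, Time-dependent information transmission in a model regulatory circuit, arXiv:1302.4772.
\bibitem{MMW} F. Mancini, M. Marsili and A. M. Walczak, Trade-offs in delayed information transmission in biochemical networks, arXiv:1504.03637.
\bibitem{BMW} N. B. Becker, A. Mugler and P. R. ten Wolde, Optimal prediction by cellular signaling networks, Phys. Rev. Lett. \textbf{115}, 258103 (2015).
\bibitem{VWCS} K. Venkat, T. Weissman, Y. Carmon and S. Shamai, Information, estimation, and lookahead in the Gaussian channel, arXiv:1302.2167.
\bibitem{EK} S. N. Ethier and T. G. Kurtz, \textit{Markov Processes: Characterization and Convergence} (Wiley, 1986), Chap.~1, Proposition 3.3.
\bibitem{Nelson} E. Nelson, \textit{Dynamical Theories of Brownian Motion} (Princeton University Press, 1967).
\bibitem{HP} U. G. Haussmann and E. Pardoux, Time reversal of diffusions, Ann. Probab. \textbf{14}, 1188 (1986).
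\bibitem{Lehec} J. Lehec, Representation formula for the entropy and functional inequalities, Ann. Inst. H. Poincar\'e Probab. Statist. \textbf{49}, 885 (2013).
\bibitem{CCE} E. A. Carlen and D. Cordero-Erausquin, Subadditivity of the entropy and its relation to Brascamp-Lieb type inequalities, Geom. Funct. Anal. \textbf{19}, 373 (2009), arXiv:0710.0870.
\bibitem{AGS} L. Ambrosio, N. Gigli and G. Savar\'e, \textit{Gradient Flows in Metric Spaces and in the Space of Probability Measures}, 2nd ed. (Birkh\"auser, 2008).
\end{thebibliography}

\end{document}
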